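# The Exact Convergence Condition of Generalized Affine Scaling for Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Affine Scaling algorithm of Morshed and Noor-E-Alam adds a momentum term of size $\beta$ to a long Affine Scaling step of size $\alpha$. Its convergence was claimed for $\alpha+\beta\le 2/3$, $\beta<0.618\ldots$. We show that this claim is false and, for $\alpha\ge5\beta$, replace it by a necessary and sufficient condition $\Gamma(\alpha,\beta)\le2$ with $\Gamma$ explicit. Under this condition the primal and dual sequences converge to a strictly complementary optimal pair on every problem, degenerate or not, at the exact linear rate $1-\alpha-\beta$. When it fails, the iterates can converge to a non-optimal vertex. For primal non-degenerate problems we prove convergence whenever $\beta<\alpha$ and $\alpha+\beta<1$.

***Key words:*** Linear Programming, Affine Scaling, Momentum, Degeneracy, Potential Function

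## 1 Introduction

The *Affine Scaling* (AFS) method for *Linear Programming* (LP) goes back to Dikin [1]. Tseng and Luo [2] proved that its iterates converge linearly even on degenerate problems, but optimality of the limit is a harder matter. Tsuchiya [3] introduced a local potential function for this purpose. With it, Tsuchiya and Muramatsu [4] proved primal and dual convergence for step sizes $\alpha\le2/3$, and Saigal [5] later simplified the proof. Hall and Vanderbei [6] showed that $2/3$ is sharp for the dual estimates. Mascarenhas [7] found a non-optimal primal limit for $\alpha=0.999$, and Terlaky and Tsuchiya [8] lowered this value.

Morshed and Noor-E-Alam [9] added a Nesterov-type momentum term and called the result *Generalized AFS* (GAFS). Iida and Yamashita [10] then used the same term in an arc-search method. The main theorem of [9] (Theorem 11 of the arXiv version) extends the conclusions of [4] to
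$$Q=\{(\alpha,\beta):\ \alpha>0,\ 0\le\beta<0.618\ldots,\ \alpha+\beta\le2/3\}.$$
Its proof treats the momentum terms as summable errors. However, they are multiplied by a coefficient that grows like the reciprocal of the objective gap. We know of no other convergence theorem for GAFS with $\beta>0$.

### 1.1 Motivation & Contribution

We ask for which $(\alpha,\beta)$ the unmodified GAFS algorithm solves every LP problem, and obtain the following results.

- *Exact condition:* For $\alpha\ge5\beta>0$ we find the whole convergence region. Outside it even primal optimality fails. In particular, the theorem of [9] fails at every point with $\alpha+\beta=2/3$ and $0<\beta<1/6$.
- *Exact rate:* Inside the region the ratio of successive gaps tends to $1-\alpha-\beta$. This corrects and improves the value $1-\alpha/\sqrt n$ stated in [9].
- *Beyond $2/3$:* On primal non-degenerate problems, $\alpha+\beta$ may be arbitrarily close to $1$.

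Several ideas are borrowed. The potential function is that of [3]. Analyzing a momentum method at an extrapolated point follows Ghadimi *et al.* [11]. The view of AFS on a homogeneous problem as a damped Newton method appears in Tsuchiya and Monteiro [12]. Periodic orbits serve as counterexamples in [6, 7] and, for the heavy ball method, in [13].

Section 2 states the main theorem. Sections 3, 4 and 5 treat the primal sequence, the rate and the dual sequence. Section 6 constructs the counterexamples, and Section 7 concludes. Technical lemmas and known results are in the appendices.

## 2 The GAFS algorithm

Consider the pair
$$\textbf{(P)}\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \textbf{(D)}\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
As in [9], we assume that $A$ has full row rank, that (P) has an interior point and an optimal solution, and that $c^Tx$ is not constant on the feasible set. We write $X=\operatorname{diag}(x)$, $e$ for the vector of ones, and $\gamma(u)$ for the largest entry of $u$. Products and quotients of vectors are entry-wise. Throughout, $\alpha,\beta>0$ and $\lambda=\alpha+\beta<1$.

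From an interior point $x_0$, the long-step GAFS algorithm of [9] computes $y_k=(AX_k^2A^T)^{-1}AX_k^2c$ and $s_k=c-A^Ty_k$, and sets
$$x_{k+1}=X_k(e-t_k),\qquad t_k=\alpha u_k+\beta_kv_k, \tag{1}$$
where
$$u_k=\frac{X_ks_k}{\gamma(X_ks_k)},\qquad v_k=X_k^{-1}(x_{k-1}-x_k)=\frac{t_{k-1}}{e-t_{k-1}},\qquad \beta_k=\frac{\beta}{\|v_k\|_\infty}.$$
There is no momentum at $k=0$. We say that a run *succeeds* if $x_k$ converges to a relative interior point of the primal optimal face and $(y_k,s_k)$ converges to the analytic center of the dual optimal face. This is the conclusion of the main theorem of [9].

For $\alpha>2\beta$ define
$$\varphi(T)=\beta\,\frac{1-T}{T},\qquad \psi(q)=\varphi\big(\alpha-\min\{\beta,q\}\big),\qquad \kappa(q)=q+q\,\psi(q)+q\,\psi(q)\,\psi(\psi(q))+\cdots.$$
The function $\psi$ is non-decreasing and at most $q^*=\varphi(\alpha-\beta)<1$. Hence $\kappa$ is finite and increasing, and $\kappa(q)=q\,(1+\kappa(\psi(q)))$. Put
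$$E(T)=1+\kappa(\varphi(T)),\qquad \Gamma(\alpha,\beta)=(3\alpha+2\beta)\,E(\alpha+\beta).$$

**Theorem 1.** *The following statements hold for GAFS.*

1. *If $\alpha\ge5\beta$ and $\Gamma\le2$, every run succeeds, and*
$$\lim_{k\to\infty}\frac{c^Tx_{k+1}-c^Tx^*}{c^Tx_k-c^Tx^*}=1-\alpha-\beta .$$
2. *If $\alpha>\max\{1/2,2\beta\}$ and $\Gamma>2$, there are an LP problem with a bounded feasible set and a starting point for which $x_k$ converges to a non-optimal vertex.*
3. *If $\alpha>\beta$ and (P) is non-degenerate, every run succeeds.*

*In particular, for $\alpha\ge5\beta$, GAFS solves every problem from every starting point if and only if $\Gamma\le2$.*

The last sentence follows from parts 1 and 2 together with part (b) of the next lemma.

**Lemma 2.** *(a) If $\alpha>2\beta$ and $\lambda\ge2/3$, then $\Gamma>2$. (b) If $5\beta\le\alpha\le1/2$, then $\Gamma<2$. (c) If $\alpha\ge5\beta$ and $\Gamma\le2$, then $E(T)(\alpha+2T)\le2$ for all $T\in[\alpha-\beta,\lambda]$.*

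*Proof.* Since $\psi>\varphi(\lambda)$, we have $E(\lambda)>1/(1-\varphi(\lambda))$. Also
$$3\alpha+2\beta-2(1-\varphi(\lambda))=(3\lambda-2)(1-\beta/\lambda).$$
This gives (a).

Now let $\alpha\ge5\beta$, so that $\varphi(T)\le(1-T)/4$ on $[\alpha-\beta,\lambda]$. If $\alpha\le1/2$, then $T\le3/5$ and
$$E(T)(\alpha+2T)\le\tfrac13(4-T)(\tfrac12+2T)<2 .$$
This gives (b), and (c) in this case.

If $\alpha>1/2$, then $q^*\le3/20$, and $\varphi$ and $\psi$ are $\frac58$-Lipschitz. On $[0,q^*]$ the function $\kappa$ has Lipschitz constant at most $\sum_j j(q^*)^{j-1}<1.4$. So $E\ge1$ is $1$-Lipschitz, and $1/E(T)-T$ is non-increasing. Since $\Gamma\le2$ says that $1/E(\lambda)-\lambda\ge\alpha/2$, we obtain (c). ∎

**Remark.** The pairs $(0.5,0.1)$ and $(0.55,0.1)$ tested in [9] satisfy part 1, the latter with $\Gamma\approx1.961$. For small $\beta$, Taylor expansion gives the curve $\Gamma=2$ as $\alpha+\beta=\frac23-\frac98\beta^3+O(\beta^4)$.

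## 3 Convergence of the primal sequence

The basic estimates for AFS [2, 4, 5] survive the addition of momentum. Write $\gamma_k=\gamma(X_ks_k)$ and $T_k=\gamma(t_k)$.

**Theorem 3.** *The iterates are interior points and converge to a point $x^*$. Let $g_k=c^T(x_k-x^*)$, $N=\{i:x_i^*=0\}$, $B=\{i:x^*_i>0\}$ and $p=|N|$. Then:*

1. *$\|x_k-x^*\|\le Mg_k$ for a constant $M$, and $\sup_k g_{k+1}/g_k<1$.*
2. *$\gamma_k$ and $\|X_ks_k\|$ are of exact order $g_k$. Hence $u_k$ and $t_k$ are bounded.*
3. *$s_{k,B}=O(g_k^2)$, the vectors $u_{k,B},t_{k,B},v_{k,B}$ tend to zero, and $p\ge1$.*
4. *$\alpha-\min\{\beta,\beta_k\}\le T_k\le\lambda$. If $T_k>0$, then $\beta_{k+1}\le\beta(1-T_k)/T_k$.*

*Proof.* We have $\gamma_k>0$, since otherwise $-X_k^2s_k$ is an unbounded descent direction. As $t_k\le\lambda e$, the iterates stay positive.

Each difference $x_k-x_{k+1}$ is a non-negative combination of the vectors $X_j^2s_j$, $j\le k$. By Lemma 12, feasibility is preserved and
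$$\|x_k-x_{k+1}\|\le Mc^T(x_k-x_{k+1}),\qquad c^T(x_k-x_{k+1})\ge\alpha\|X_ks_k\|^2/\gamma_k\ge\alpha\|X_ks_k\|.$$
Summing the first inequality gives convergence and $\|x_k-x^*\|\le Mg_k$. Moreover
$$g_k=s_k^T(x_k-x^*)\le\|X_ks_k\|\,\|e-X_k^{-1}x^*\|=O(\|X_ks_k\|).$$
Together with the second inequality, this proves parts 1 and 2.

Part 3 follows from $\|X_k^2s_k\|\le M\|X_ks_k\|^2$ and $\gamma(u_k)=1$. For part 4, look at an entry with $u_{k,i}=1$ and use $v_k>-e$ and $\beta_k|v_{k,i}|\le\beta$. Finally, $\|v_{k+1}\|_\infty\ge T_k/(1-T_k)$. ∎

## 4 Convergence Rate

For vectors indexed by $N$, let $\langle\cdot\rangle$ denote the arithmetic mean and $G(\cdot)$ the geometric mean. For $Ax=b$ and $x_N>0$, put
$$R(x)=\frac{c^Tx-c^Tx^*}{G(x_N)}.$$
This is the local potential function of [3] in multiplicative form. Since $G$ is concave, the sets $\{R\le W\}$ with $W>0$ are convex.

Instead of $R(x_k)$, we follow the larger of the values of $R$ at the previous iterate and at an extrapolated point:
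$$\hat x_k=x_k+\kappa(\beta_k)(x_k-x_{k-1}),\qquad W_k=\max\{R(x_{k-1}),R(\hat x_k)\}.$$
The factor $\kappa(\beta_k)$ bounds the total distance that the present momentum can still produce.

**Theorem 4.** *If $\alpha\ge5\beta$ and $\Gamma\le2$, then $X_{k,N}s_{k,N}/g_k\to e/p$ and $g_{k+1}/g_k\to1-\lambda$.*

*Proof.* Put $E_k=1+\kappa(\beta_{k+1})$, so that $\hat x_{k+1}=X_k(e-E_kt_k)$. Part 4 of Theorem 3 gives $\beta_{k+1}\le\varphi(T_k)\le\psi(\beta_k)$. Hence
$$E_k\le E(T_k)\le\frac1{1-q^*},\qquad E_k\beta_k\le\kappa(\beta_k). \tag{2}$$

We shall apply Lemma 11 with
$$u=u_{k,N},\quad v=v_{k,N},\quad V=\|v_k\|_\infty,\quad \hat\alpha=E_k\alpha,\quad \hat\beta=E_k\beta_k .$$
By Lemma 2(c), $e-E_kt_k\ge(\hat\alpha/2)e$. In particular $\hat x_{k+1}>0$. Since $q^*\le\frac14-\beta$,
$$\hat\beta(3+4V)=E_k(3\beta_k+4\beta)\le\frac{3/4+\beta}{1-q^*}\le1 .$$
By Lemma 2(a), $\beta<1/9$. Hence $\hat\beta V\le\beta/(\frac34+\beta)<2/15$.

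For $x$ in a bounded subset of $\{Ax=b\}$, Theorem 3 gives
$$c^T(x-x^*)=s_k^T(x-x^*)=p\gamma_k\big(\langle u\,x_N/x_{k,N}\rangle+O(g_k)\big). \tag{3}$$
Taking $x=x_k$ and $x=x_{k-1}$ shows that $\langle u\rangle$ and $\langle uv\rangle$ are positive and bounded away from zero for large $k$. So all hypotheses of Lemma 11 hold.

The four vectors in that lemma are the scaled $N$-parts of $x_k$, $\hat x_{k+1}$, $x_{k-1}$ and $x_k+\hat\beta(x_k-x_{k-1})$. By (2), the last point lies on the segment $[x_{k-1},\hat x_k]$, so its potential is at most $W_k$. Lemma 11 and (3) now give
$$W_{k+1}\le(1+O(g_k))\,W_k .$$
Since $\sum g_k<\infty$ and $W_k\ge1/M$, the sequence $W_k$ has a positive limit.

Suppose that $v_{k,N}$ has a limit point that is not a multiple of $e$. Pass to a subsequence on which all the data of Lemma 11 converge. The hypotheses hold in the limit, because $\langle u\rangle$, $e+v$ and $\hat\beta$ stay away from zero. The strict form of the lemma then gives $\limsup W_{k+1}/W_k<1$ on this subsequence, a contradiction.

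Hence $t_{k,N}-T_ke\to0$. As $T_k\ge\alpha-\beta$, it follows that $\beta_kv_{k,N}\to\beta e$. By (1), the entries of $u_{k,N}$ become equal in the limit. Their maximum is $1$, so $u_{k,N}\to e$ and $t_{k,N}\to\lambda e$. Now (3) gives $g_k/\gamma_k\to p$. Both claims follow, since $g_k-g_{k+1}=\gamma_ku_k^Tt_k$. ∎

## 5 Convergence of the Dual sequence

The next theorem completes parts 1 and 3 of Theorem 1.

**Theorem 5.** *Every run succeeds if (i) $\alpha\ge5\beta$ and $\Gamma\le2$, or if (ii) $\alpha>\beta$ and (P) is non-degenerate.*

*Proof.* (i) We finish as in [4, 5]. The sequence $(y_k,s_k,(x_k-x^*)/g_k)$ is bounded. Let $(y^*,s^*,\xi)$ be a limit point. Then $s_B^*=0$, $A\xi=0$, $\xi_N\ge0$, and $\xi_Ns_N^*=e/p$ by Theorem 4.

Thus $s^*_N>0$, so $x^*$ and $(y^*,s^*)$ form a strictly complementary optimal pair. This places $x^*$ in the relative interior of the optimal face. Furthermore,
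$$A_N(e/s_N^*)+pA_B\xi_B=0 .$$
This is the optimality condition for maximizing $\sum_{i\in N}\log s_i$ over the dual optimal face. The maximizer is unique, so the whole dual sequence converges to it.

(ii) Here $A_B$ has full row rank. Since $s_{k,B}\to0$, the pair $(y_k,s_k)$ converges to some $(y^*,s^*)$ with $s_B^*=0$.

If $s_i^*>0$, then $u_{k,i}>0$ for large $k$, so $t_{k,i}>0$ implies $t_{k+1,i}>0$. As $x_{k,i}\to0$, both $t_{k,i}$ and $v_{k,i}$ are eventually positive. If $s_i^*\le0$, Theorem 3 gives $\limsup u_{k,i}\le0$. Therefore $T_k\ge\alpha$ and $\beta_k\le\beta(1-\alpha)/\alpha$ for large $k$.

Suppose that $s_j^*\le0$ for some $j\in N$, and let $\tau=\limsup\max\{t_{k,j},0\}$. By (1), $\tau\le\beta$, and then
$$\tau\le\frac{\beta(1-\alpha)}{\alpha(1-\beta)}\,\tau .$$
So $\tau=0$, which contradicts the geometric decay of $x_{k,j}\le Mg_k$. Hence $s_N^*>0$ and the pair is strictly complementary. By non-degeneracy, the dual optimal face is the single point $(y^*,s^*)$. ∎

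## 6 Counterexamples

This section gives a small counterexample to the theorem of [9] and then proves part 2 of Theorem 1.

### 6.1 Homogeneous problems and a small example

Given numbers $\rho_k\in(0,1)$ and $\beta_k>0$, let $g_{k+1}=\rho_kg_k$ and
$$\theta_k=1-\rho_k-\beta_k\Big(\frac1{\rho_{k-1}}-1\Big),\qquad a_k=\frac{\theta_k}{\rho_k},\qquad m_k=\frac{\beta_k}{\rho_k\rho_{k-1}} .$$
For a positive scalar sequence $w_k$, regard $x_k=g_kw_k$ as one coordinate of a run. Define scalars $t_k,v_k,u_k$ by
$$x_{k+1}=x_k(1-t_k),\qquad v_k=x_{k-1}/x_k-1,\qquad t_k=\alpha u_k+\beta_kv_k .$$
Substitution shows that
$$w_{k+1}=w_k+a_kn_kw_k+m_k(w_k-w_{k-1})\iff\alpha u_k=\theta_k(1-n_k). \tag{4}$$

**Theorem 6.** *Let $\lambda\le2/3$ and $\alpha<\lambda^2$, for example $\alpha=\beta=0.3$. On the problem $\min\{x^{(3)}:x^{(1)}+x^{(2)}=2x^{(3)},\ x\ge0\}$, no run with $x_0^{(1)}\ne x_0^{(2)}$ succeeds.*

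*Proof.* Write $x_k=g_k(1+z_k,1-z_k,1)$. Then $s_k=(1,1,1+z_k^2)/(3+z_k^2)$, and the analytic center is $e/3$. So success requires $z_k\to0$. The update (1) gives
$$z_{k+1}=z_k-a_kz_k\frac{1-z_k^2}{1+z_k^2}+m_k(z_k-z_{k-1}).$$
If $z_k\to0$, then $u_k\to e$ and $t_k\to\lambda e$. Hence $a_k\to a=\alpha/(1-\lambda)\in(0,2)$ and $m_k\to m=\beta/(\lambda(1-\lambda))>1$.

Both roots of $\zeta^2-(1+m-a)\zeta+m$ lie outside the closed unit disc. So for large $k$ the recursion expands a suitable norm of $(z_{k-1},z_k)$, and $z_k$ must vanish eventually. Since every $m_k>0$, solving backwards gives $z_0=0$. ∎

From now on assume $\alpha>\max\{1/2,2\beta\}$ and $\Gamma>2$. We first build an oscillating Newton process with prescribed step sizes. We then add variables that force GAFS to use these step sizes.

### 6.2 An oscillating Newton process

Consider a barrier $F(P)=-\int\log\ell(P)\,d\omega(\ell)$, where $\omega$ is a finite, compactly supported measure on affine functions. Let $\Delta(P)$ be its Newton step and $n=\nabla\ell\cdot\Delta(P)/\ell(P)$. Fix $a^\circ,m^*,\nu>0$ and $a^*>2$.

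- A *short move* is $P\mapsto P+a\Delta(P)$ with $0<a\le1/4$. It is *legal* if $a(1-n)<1/2$ for all $\ell\in\operatorname{supp}\omega$.
- A *long move* is $P\mapsto P''$, where $P'=P+a^\circ\Delta(P)$ and $P''=P'+a^*\Delta(P')+m^*(P'-P)$. It is *legal* if $P'$ and $P''$ are interior and $n>-\nu/2$ at $P$ and at $P'$, for all $\ell\in\operatorname{supp}\omega$.

Since $\int n\,d\omega=\int n^2d\omega$, a legal short move lowers $F$ by at least $a(1-a)\int n^2d\omega$.

**Lemma 7.** *There are such a barrier on a polytope in $\mathbb R^3$, a topological closed ball $\mathcal N$ of interior points, and a finite list of moves with the following properties.*

1. *The support of $\omega$ contains $1+q\cdot P$ for all small $q$.*
2. *From each point of $\mathcal N$, the moves are legal and end in the interior of $\mathcal N$.*
3. *Exactly two moves are long, and each is followed by at least two short moves. For each long move, $\Delta(P'')\ne0$, $P''\neq P'$, and $P''$ is not on the segment $[P',P'']$ of the other.*

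*Proof.* Let $z_e=a^*-1>1$. Choose $h>0$ so small that $z_1=1+h<3/2$ and $c_0=1-3h>0$ satisfy
$$c_0(z_e-z_1)>3hz_1. \tag{5}$$
Then take $U$ large, and then $\varepsilon$ small. In coordinates $P=(z,r,r')$ define
$$\ell_0=r,\qquad\ell_1=r+z-z_1,\qquad\ell_2=r+2z-z_1-1,\qquad\ell_3=U-r .$$
Let $\ell_0',\dots,\ell_3'$ be their images under the reflection $(z,r,r')\mapsto(-z,r',r)$. These eight functions define a polytope. Put
$$Z=z+\varepsilon(r-r'),\qquad f=\tfrac12Z^2+\varepsilon c_0(r+r'),\qquad\nabla f=\big(Z,\ \varepsilon(c_0+Z),\ \varepsilon(c_0-Z)\big).$$

We first work with $F=Hf-\sum\log\ell_i$, summed over the eight functions, as $H\to\infty$. The map
$$P\mapsto\pi=\nabla F/H=\nabla f-\sum\mu_i\nabla\ell_i,\qquad\mu_i=1/(H\ell_i),$$
is a diffeomorphism from the interior of the polytope onto $\mathbb R^3$. Newton's equation reads
$$\sum\mu_i(1-n_i)\nabla\ell_i=\nabla f(P+\Delta). \tag{6}$$
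We use two operations.

*Shrinking.* Along the flow $\dot P=\Delta(P)$ we have $\dot\pi=-\pi$. By Euler's method, for fixed $H$, a list of legal short moves multiplies $\pi$ by any given $\tau\in(0,1)$. The error can be made arbitrarily small, uniformly on a compact set.

*Waiting.* At a simple vertex $S$, write $\nabla f(S)=\sum\sigma_i\nabla\ell_i$ over the three active functions. Suppose that $\nabla f(S)-\pi=\sum\bar\mu_i\nabla\ell_i$ with all $\bar\mu_i>0$. By the inverse function theorem in the variables $\mu_i$, we have $P\to S$ and $\eta_i:=H\ell_i\to1/\bar\mu_i$, locally uniformly in $\pi$.

If the active slacks are at most $\delta=o(H^{-1/2})$, Newton's equation in these slacks gives $n_i=O(1+H\delta)$. Hence $\Delta=O(\delta+H\delta^2)=o(1)$. By (6), $n_i=1-(\sigma_i+o(1))\eta_i$ for active functions, and $n_i=o(1)$ for the others. A short move therefore acts as
$$\eta_i\mapsto\eta_i\big(1+a-a(\sigma_i+o(1))\eta_i\big). \tag{7}$$
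For a fixed small $a$, repetition of this move is legal. In the limit $H\to\infty$ it drives $\eta_i$ monotonically to $1/\sigma_i$ if $\sigma_i>0$, and to $\infty$ if $\sigma_i<0$.

We need the following simple vertices. Their coefficients have relative error $O(\varepsilon)$.

| Vertex | Active functions | $z$ | Coefficients $\sigma$ |
|---|---|---|---|
| $S_1$ | $\ell_0,\ \ell_1,\ \ell_2'$ | $z_1$ | $-z_1,\ z_1,\ -4h\varepsilon$ |
| $S_2$ | $\ell_1,\ \ell_2,\ \ell_3'$ | $1$ | $-1,\ 1,\ 3h\varepsilon$ |

Waiting at $S_1$ brings $\pi$ arbitrarily close to $\pi^*=\sigma_0\nabla\ell_0+\sigma_2'\nabla\ell_2'$. The set $\mathcal N$ will be a small ball around $\pi^*$ in the variable $\pi$.

*Step 1: reaching $S_2$.* Shrink by $2/3$. Up to relative error $O(\varepsilon)$, the coefficients of $\nabla f(S_2)-\frac23\pi^*$ at $S_2$ are
$$\tfrac43z_1-1,\qquad1-\tfrac23z_1,\qquad h\varepsilon/3 .$$
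All are positive, so we may wait at $S_2$.

Wait a fixed number of moves, until $\log\eta_1\in(\Omega,1.1\Omega)$ for some large $\Omega$. Choose $\mathcal N$ so small that this holds for all its points when $H$ is large. By (7), each further move doubles $\log\eta_1$ up to a bounded additive error. Make $j$ further moves and take $\log H=3\cdot2^j\Omega$. Then $H^{0.3}\le\eta_1\le H^{0.4}$, so (7) is valid throughout. As $j\to\infty$, the other two $\eta_i$ tend to $1/\sigma_i$, uniformly on $\mathcal N$.

*Step 2: the long move.* At its starting point, $n_1$ is positive and of order $\eta_1$, while all other $n_i$ are $o(1)$. At $P'$ the slack $\ell_1$ is of order $\eta_1^2/H$. Thus $P'\to S_2$ and $H\ell_1^2\to\infty$.

In $\nabla^2F/H$ the weights $1/(H\ell_i^2)$ now tend to infinity for $\ell_2$ and $\ell_3'$, and to zero for all other functions. Hence $P'+\Delta(P')$ tends to the minimizer of $f$ on the line $\ell_2=\ell_3'=0$. There $Z=O(\varepsilon)$, so in the limit $\Delta(P')=(-1,2,0)+O(\varepsilon)$. Equation (6) gives
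$$n_2=1+O(\varepsilon),\qquad n_3'=1+c_0/(3h)+O(\varepsilon).$$
Only $\ell_3$ has a negative limiting $n$, and it is $O(1/U)$. So the move is legal.

In the limit it ends on that line with
$$z=-z_e+O(\varepsilon),\qquad\mu_2=\frac1{1+a^*}+O(\varepsilon),\qquad\mu_3'=\varepsilon\chi,\quad 0<\chi<3h .$$
The limiting value of $\pi$ is the same for all points of $\mathcal N$:
$$\pi^+=\big(-z_e-2\mu_2+O(\varepsilon),\ -\mu_2+O(\varepsilon),\ \varepsilon(c_0+z_e+\chi)+O(\varepsilon^2)\big).$$

*Step 3: reaching the reflection $S_1'$ of $S_1$.* The coefficients of $\nabla f(S_1')-\tau\pi^+$ at $S_1'$ are affine in $\tau$ and satisfy
$$\bar\mu_2=\tau\mu_2+O(\varepsilon),\qquad\bar\mu_1'=z_1-\tau z_e+O(\varepsilon),$$
$$\bar\mu_0'+\bar\mu_1'=\varepsilon\,[c_0+z_1-\tau(c_0+z_e+\chi)]+O(\varepsilon^2).$$
The coefficient $\bar\mu_1'$ vanishes at some $\tau_0=z_1/z_e+O(\varepsilon)<1$. There $\bar\mu_0'>0$ by (5). So all three coefficients are positive for $\tau$ slightly below $\tau_0$.

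Shrink by this $\tau$ and wait at $S_1'$ until $\pi$ is interior to the reflection of $\mathcal N$. Fix $j$ large, and repeat all the moves once more. By symmetry we return to the interior of $\mathcal N$. Property 3 holds because $\pi^+\ne0$, and because one long move has $r'\approx U$ and $r<U/2$ while the other is reflected.

*Step 4: a logarithmic barrier.* Replace $Hf$ by
$$-\frac H{2\delta^2}\big[\log(1+\delta Z)+\log(1-\delta Z)\big]-\frac H\delta\log\big(1-\delta\varepsilon c_0(r+r')\big)-\int_{|q|\le\delta}\log(1+q\cdot P)\,dq .$$
As $\delta\to0$ this tends to $Hf$ in $C^2$, and the new functions have $n\to0$. Properties 2 and 3 persist, and property 1 holds. ∎

### 6.3 Realizing the moves with momentum

A *schedule* is a $K$-periodic sequence of pairs $\rho_k\in(0,1)$, $T_k\in(\beta,\lambda)$, with $\beta_k=\varphi(T_{k-1})$. A *profile* is a positive $K$-periodic sequence $w$. It is *admissible* if, in the notation of Section 6.1,
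$$u_k<1\quad\text{and}\quad\beta_{k+1}|v_{k+1}|<\beta\qquad\text{for all }k. \tag{8}$$
The second condition holds if $0\le t_k<T_k$. It also holds if $|t_k|\le\beta$, or if $t_k<T_k$ and $T_k>1/2$.

Let $J$ be a large even integer. We replace each move by a block of steps.

- A *short block* has $T_k=\alpha$ throughout. Its first step has $1-\rho_k=(1-\varphi(\alpha))a/(1+a)$. Then come $J$ steps with $\theta_k=0$.
- A *long block* starts with a step with $T_k=\alpha$ and $1-\rho_k=\alpha-\nu$. The second step has $T_k=\lambda-\nu/2$ and $\theta_k=\alpha-\nu$. Then come $J$ steps with $\theta_k=0$ and $T_k=\alpha-\min\{\beta,\beta_k\}+\nu$.

Consider the recursion
$$P_{k+1}=P_k+a_k\Delta(P_k)+m_k(P_k-P_{k-1}). \tag{9}$$
When $\theta_k=0$, the increments of $g_k$ and $g_kP_k$ are multiplied by $\beta_k\le q^*<1$. So the momentum passed from one block to the next vanishes as $J\to\infty$. Summing the increments shows that a short block tends to its short move.

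Likewise, a long block tends to a long move with some $m^*>0$ and
$$a^\circ=\frac{\alpha-\nu}{1-\alpha+\nu},\qquad a^*=\frac{E_\nu(\alpha-\nu)}{1-E_\nu\,(\alpha-\nu+\varphi(\alpha)a^\circ)} .$$
Here $E_\nu=1+\beta'+\beta'\beta''+\cdots$, where $\beta',\beta'',\dots$ are the coefficients $\beta_k$ of the steps with $\theta_k=0$.

As $\nu\to0$ we have $E_\nu\to E(\lambda)$, and so
$$a^*\to\frac{\alpha E(\lambda)}{1-\lambda E(\lambda)} .$$
The denominator is positive because $\lambda E(\lambda)\le\lambda+(1-\lambda)\beta/(1-q^*)$ and $q^*<1-\beta$. **This limit exceeds $2$ exactly when $\Gamma>2$.** Fix $\nu<\min\{\varphi(\lambda),\alpha-\frac12\}$ with $a^*>2$, and apply Lemma 7.

**Lemma 8.** *For every large $J$, an arbitrarily small change of the $\rho_k$ gives a schedule with all $\theta_k>0$ and the following properties.*

1. *Recursion (9) has a $K$-periodic solution such that the profile $\ell(P_k)$ is admissible for every $\ell\in\operatorname{supp}\omega$.*
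2. *Some point $P_{k_0}$ occurs only once in the period.*
3. *The $K$-periodic solutions of the $K-1$ equations $\xi_{k+1}=(1-a_k)\xi_k+m_k(\xi_k-\xi_{k-1})$, $k\not\equiv k_0$, form a line spanned by a vector with distinct entries.*

*Proof.* For small $\delta$ and large $J$, the period map of (9) sends $\{P_0\in\mathcal N,\ |P_0-P_{-1}|\le\delta\}$ into its interior. It has a fixed point by Brouwer's theorem.

We check (8) using (4). At the first step of a block, $\beta_kv_k$ is negligible. There $\alpha u_k<1/2<\alpha$ in a short block, and $\alpha u_k<\alpha-\nu/2$ in a long block. At the second step of a long block, $\alpha u_k<\alpha-\nu/2$, and so $t_k<\lambda-\nu/2$. At all other steps $u_k=0$ and $|t_k|<\beta$.

Let $P_{k_0}$ be the endpoint of a long block, choosing the one with the larger value of $F$. For large $J$, all points produced by short blocks have smaller $F$. The points produced by the other long block differ from $P_{k_0}$ by Lemma 7(3). Within its own block, the points from $P'$ onwards advance strictly along a line. This proves part 2.

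These conclusions hold at every fixed point, so by compactness they survive small changes of $\rho$. We may therefore make all $\theta_k$ positive. Part 3 asks that finitely many rational functions of $\rho$ be non-zero. None of them vanishes identically, since the equations become $\xi_{k+1}=2\xi_k$ as all $\rho_k\to\infty$. Hence a generic nearby $\rho$ satisfies part 3 for every $k_0$. ∎

### 6.4 From a schedule to an LP problem

For a profile $w$, define
$$\mathcal M(w)=\Big(\frac{u_k}{w_k}(w_j-w_k)\Big)_{j\ne k}\in\mathbb R^{K(K-1)} .$$
We shall see that profiles whose vectors $\mathcal M$ sum to zero define an LP problem. The next lemma says that any finite family of profiles can be completed in this way.

**Lemma 9.** *For the schedule of Lemma 8, every vector in $\mathbb R^{K(K-1)}$ is a finite sum of vectors $\mathcal M(w)$ with $w$ admissible.*

*Proof.* A linear functional of $\mathcal M(w)$ has the form
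$$\Psi(w)=\sum_k\frac{u_k}{w_k}(\Lambda w)_k,\qquad\Lambda e=0 .$$
Suppose that $\Psi\ge0$ on the open set of admissible profiles. We show that $\Lambda=0$. Note that $u_k/w_k=N_k(w)/w_k^2$, where $N_k$ is a linear form with $N_k(e)=\theta_k/\alpha\ne0$.

Consider the profiles $w_k=\ell(P_k)$. By (4) and Newton's equation $\int(1-n)\nabla\ell/\ell\,d\omega=0$, each term of $\Psi$ has $\omega$-integral zero. So $\Psi$ vanishes on the support of $\omega$. Its gradient vanishes there too, because these profiles are minimizers. By homogeneity, rationality and Lemma 7(1), both vanish identically as functions of the affine function $\ell$.

Let $k=k_0$. Only the $k$-th term of $\Psi$ can have a pole on the hyperplane $\ell(P_k)=0$. So $w_k^2$ divides $N_k(w)(\Lambda w)_k$ as a polynomial in $\ell$. Hence $(\Lambda w)_k$ is a multiple of $w_k$. It vanishes on constants, so it is zero for all $\ell$.

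Now differentiate $\Psi$ in an arbitrary direction $\xi\in\mathbb R^K$. The $k$-th term of the derivative is $N_k(w)(\Lambda\xi)_k/w_k^2$. It has a pole unless $(\Lambda\xi)_k=0$. Therefore row $k_0$ of $\Lambda$ is zero.

Next take the one-dimensional barrier $-\int_{-1}^1\log(1+q\xi)\,dq$, whose Newton step is $-\xi+O(\xi^3)$. By Lemma 8(3) and the implicit function theorem, equations (9) with $k\not\equiv k_0$ have arbitrarily small periodic solutions $\xi_k$ with distinct entries. The profiles $1+q\xi_k$ are admissible, because the constant profile is. Row $k_0$ of $\Lambda$ is zero, so $\Psi$ again has integral zero. The pole argument now applies to every $k$, and $\Lambda=0$.

Two consequences follow. First, finitely many vectors $\mathcal M(w)$ generate the whole space as a convex cone. Rounding the coefficients shows that every vector lies within a fixed distance $C$ of a finite sum.

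Second, the ranges of the differentials of $\mathcal M$ span the space. Otherwise some $\Psi$ with $\Lambda\ne0$ would be constant near $e$, and hence identically zero. So the finite sums contain a ball. Adding this ball to itself repeatedly, they contain a ball of radius greater than $C$. Together, the two consequences prove the lemma. ∎

We now choose the profiles to be completed. Up to scale, a profile is a periodic sequence $t_k<1$ with $\prod(1-t_k)=\varrho$, where $\varrho=\prod\rho_k$ over one period. The number $\varrho$ stays away from zero as $J\to\infty$. For each $k$ we take three profiles, using a small $\epsilon>0$ independent of $J$.

**Type A** has $t_{k-1}=\min\{\alpha,T_{k-1}\}-\epsilon$ and $t_k=T_k$. Then $\beta_{k+1}v_{k+1}=\beta$. Also $u_k<1$. This is clear if $T_k\le\alpha$. Otherwise $\beta_kv_k$ is close to $\beta$ and $T_k<\lambda$.

**Type B** has $t_{k-1}<0$ chosen so that $v_k=\epsilon-\min\{1,\beta/\beta_k\}$, and $t_k=\alpha+\beta_kv_k\in(0,T_k)$. Then $u_k=1$.

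To complete these two types, choose a short block away from $k$. In it put $t_j=\alpha/2$ on $J/2$ consecutive steps, followed by one negative value that makes the product equal to $\varrho$. This is possible for large $J$. Put $t_j=0$ elsewhere. Each of these profiles satisfies (8), apart from its one equality.

**Type C.** Let $I$ be the last $J$ steps of a fixed short block, and let $I'$ be a half of $I$ that does not contain $k$. Put $t_j=\tau\in[0,\alpha/2]$ on $I'$. Continue around the period with $u_j=0$, except that $t_k=-J^2$ if $k\in I$, and $t_k=-\beta$ if $k\notin I$.

For $0\le t_{j-1}<T_{j-1}$ we have $\beta_jv_j\le t_{j-1}$. It follows that (8) holds, that $u_j\ge0$ on $I'$, and that $u_k\le t_k/\alpha<0$. The product $\prod(1-t_j)$ exceeds $1$ at $\tau=0$, and it is $O(J^2(1-\alpha/2)^{J/2})$ at $\tau=\alpha/2$. So some $\tau$ gives a profile.

The sequence $g_jw_j$ does not increase from $I'$ to the next occurrence of $k$. Hence $w_j\ge\varrho w_k$ on $I'$. For $k\in I$ and large $J$, this gives
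$$\sum_ju_j/w_j\le(J/\varrho-J^2/\alpha)/w_k<0 .$$
Choose weights $d_j=1$ on $I$ and $d_j$ large outside $I$. Then for every $k$, the profile of type C satisfies
$$u_j\ge0\ \ (j\ne k),\qquad\sum_jd_ju_j/w_j<0. \tag{10}$$

By Lemma 9, add admissible profiles to these $3K$ profiles so that the vectors $\mathcal M$ sum to zero. Use the profiles as the coordinates of vectors $x_k=g_kw_k$, with associated vectors $u_k$ and $v_k$. Then $\gamma(u_k)=1$ and $\beta_k\|v_k\|_\infty=\beta$, and each maximum is attained at exactly one coordinate.

The vanishing sum says that
$$(X_k^{-1}u_k)^Tx_j=(g_j/g_k)\,e^Tu_k\qquad\text{for all }j,k .$$
Applying this to $\alpha X_ku_k=x_k-x_{k+1}-\beta_k(x_{k-1}-x_k)$ gives $\theta_ke^Tu_k=\alpha\|u_k\|^2>0$. Put
$$s_k=\frac{g_kX_k^{-1}u_k}{e^Tu_k},\qquad c=s_0,\qquad\mathcal L=\{x:s_k^Tx=c^Tx\text{ for all }k\}.$$
Then $x_k\in\mathcal L$, $c^Tx_k=g_k$, $s_k-c\perp\mathcal L$ and $X_k^2s_k\in\mathcal L$. The last two relations characterize the dual estimate. So $x_k$ obeys (1) for the problem $\min\{c^Tx:x\in\mathcal L,\ x\ge0\}$, and $x_k\to0$.

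The origin is not optimal. Otherwise, by duality, some affine combination of the $s_j$ is non-negative. Then there are numbers $\zeta_j$, at least one of them positive, with $\sum_j\zeta_ju_j/w_j\ge0$ for every profile used. Choose $k$ to maximize $\zeta_k/d_k$. For its profile of type C, (10) gives
$$\sum_j\zeta_ju_j/w_j\le(\zeta_k/d_k)\sum_jd_ju_j/w_j<0,$$
a contradiction.

### 6.5 Proof of part 2 of Theorem 1

It remains to bound the feasible set and to start without momentum. Renumber so that step $0$ begins a long block. Then $T_0=\alpha$ and $g_1<g_0/2$. Add two slack variables,
$$\ell=b_0-(c-\xi)^Tx\ge0,\qquad\ell'=D-e^Tx\ge0,$$
where $|b_0-g_0|\le\delta_1$, $\|\xi\|\le\delta_2$ and $D$ is large. The origin remains a non-optimal vertex. The AFS direction now maximizes $c^Td-\frac12d^T\mathcal Hd$ over $\mathcal L$, where
$$\mathcal H=X^{-2}+(c-\xi)(c-\xi)^T/\ell^2+ee^T/\ell'^2 .$$
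For $\xi=0$ and $D=\infty$, it is a positive multiple of the old direction.

*The steps $k\ge1$.* For the moment, evaluate the two maxima in (1) at the coordinates that attain them on the periodic orbit. In the variables $(x_{k-1}/g_{k-1},x_k/g_k)$, the update is then a smooth $K$-periodic map plus a perturbation of $C^1$-size $O(g_k^2(\|\xi\|+1/D))$. Let $\mathcal D_k$ be the derivatives of the periodic map along the orbit.

Choose $\vartheta<1$ with $g_k=O(\vartheta^k)$ such that no eigenvalue of $\mathcal D_K\cdots\mathcal D_1$ has modulus $\vartheta^K$. In the norm $\sup_k\vartheta^{-k}\|\epsilon_k\|$, the operator $(\epsilon_k)\mapsto(\epsilon_{k+1}-\mathcal D_k\epsilon_k)$ has a bounded right inverse. It is obtained by summing forwards on the spectral subspace of smaller moduli and backwards on the complementary one.

The contraction principle now gives a solution $(x_k)_{k\ge0}$ of the perturbed recursion. It is continuous in $(b_0,\xi)$, and its relative distance from the periodic orbit is $O(\|\xi\|+1/D)$, uniformly in $k$.

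*The first step.* Move $x_0$ slightly along the ray from $x_1$, so that $d=x_0-x_1$ satisfies $\gamma(X_0^{-1}d)=\alpha$. The momentum is normalized, so later iterates do not change. We have $\mathcal Hd=r+S(c-\xi)$, where
$$r=X_0^{-2}d+e\,e^Td/\ell'(x_0)^2,\qquad S=(c-\xi)^Td/\ell(x_0)^2 .$$
For $\ell^\circ>0$, consider the map
$$(b_0,\xi)\mapsto\Big(\ell^\circ+(c-\xi)^Tx_0,\ \ \frac{(\ell^\circ)^2\,r}{(c-\xi)^Td}\Big).$$
Take $\delta_1$ small, then $\delta_2$ and $1/D$ small, and then $\ell^\circ$ small. The map sends the parameter set into itself, so it has a fixed point. There $\ell(x_0)=\ell^\circ$ and $\mathcal Hd=Sc$ with $S>0$. Thus $d$ is a positive multiple of the AFS direction at $x_0$.

*The maxima.* Among the old coordinates, the maximizers are unchanged because they were unique. The relative changes of $\ell'$ are $O(1/D)$. The slack $\ell$ increases, and its entry in $u_k$ is negative. Its entry in $v_1$ has modulus below $1<\beta/\beta_1$. For $k\ge2$, its entry in $v_k$ has modulus close to
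$$\frac{g_{k-1}-g_k}{g_0-g_k}\le\frac1{\rho_{k-1}}-1<\frac\beta{\beta_k}.$$
The last inequality holds because the constant profile is admissible.

So the new variables attain neither maximum. Hence $(x_k)$ is the GAFS run from $x_0$, and it converges to a non-optimal vertex. ∎

## 7 Conclusion

For $\alpha\ge5\beta$, global convergence of GAFS is equivalent to $\Gamma(\alpha,\beta)\le2$. In that region, momentum improves the asymptotic ratio from $1-\alpha$ to $1-\alpha-\beta$. The region lies strictly inside $\alpha+\beta<2/3$. The obstruction is degeneracy, since on primal non-degenerate problems the conditions $\beta<\alpha$ and $\alpha+\beta<1$ suffice.

**Future research:** We have not determined the full region for $\alpha<5\beta$, although part 2 of Theorem 1 and Theorem 6 exclude parts of it. The construction in Sections 6.2–6.5 gives no useful bound on the number of variables, so the threshold in a fixed dimension also remains open.

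## Appendix A

This appendix proves the inequality used in Theorem 4. Let $L(x)=x-\log(1+x)$.

**Lemma 10.** *Let $0<m\le\frac13$, $0<m-d\le\frac13$ and $d\ge-\frac2{15}$. Let $w=d+a(n+d)$, where $0<a\le2\min\{1,1+w\}$. Put $\pi=2am/(1+m)\in(0,1]$. Then*
$$\Phi:=\log(1+w)-(1-\pi)\log(1+d)-\pi\log(1-d/m)-a(n+3d)(1-n)\ge0,$$
*with strict inequality if $d\ne0$.*

*Proof.* Put $x=d-w$. The linear terms cancel, and we obtain
$$\Phi=x^2/a-dx-L(w)+L(d)+aH,$$
where
$$H=\frac{2m}{1+m}\big(L(-d/m)-L(d)\big)-2d^2=\int_0^d\frac{2\tau}{1+\tau}\Big(\frac1{m-\tau}-3-2\tau\Big)d\tau .$$
We use the tangent bound $1/q\ge3+9(\frac13-q)$. For $d>0$ the bracket is at least $7\tau$, so $H>d^3$. For $d=-P<0$,
$$H>\int_0^P2\tau(9P-7\tau)\,d\tau=\tfrac{13}3P^3 .$$

If $x\le0$, then $\Phi\ge x^2(1/a-1/2)+aH$, because $w^2/2-L(w)$ is increasing. This proves the claim in that case.

Let $x>0$. Put $y=x/(1+d)$ and $\mu=a/(2(1+d))\le1-y$. Then
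$$\Phi=x^2/a+aH-d^2y-L(-y),\qquad L(-y)\le\frac{y^2}2+\frac{y^3}{3(1-y)}\le\frac{2+\mu}{6\mu}\,y^2 .$$
Consequently
$$\mu\Phi\ge\tfrac16(1-\mu+3d)y^2+2(1+d)\mu^2H-\mu d^2y .$$
For $d\ge0$, the claim follows from $\frac12dy^2+2\mu^2d^3\ge2\mu d^2y$.

For $d=-P$ we have $2(1+d)H>\frac{15}2P^3$. So it suffices to show that
$$\tfrac16(1-\mu-3P)y^2+\tfrac{15}2\mu^2P^3\ge\mu P^2y .$$

**Case 1:** $\mu\le4/7$. Then $1-\mu-3P\ge1/35$. By the arithmetic-geometric mean inequality, the left side is at least $\mu yP^{3/2}/\sqrt7\ge\mu P^2y$.

**Case 2:** $\mu>4/7$. Since $1-\mu\ge y$, the left side minus the right side is at least
$$\big(\tfrac16y^2-\mu P^2\big)(y-3P)+\big(\tfrac{15}2\mu^2-3\mu\big)P^3 .$$
The last term is at least $\frac{36}{49}P^3$. The first term is non-negative for $y\ge3P$. For $y<3P$ it is at least $\frac16y^2(y-3P)\ge-\frac23P^3$. So the sum is positive. ∎

**Lemma 11.** *Let $u,v\in\mathbb R^p$ and $\hat\alpha,\hat\beta,V>0$, and put $z=e-\hat\alpha u-\hat\beta v$. Assume that*
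$$u\le e,\quad\langle u\rangle>0,\quad\langle uv\rangle\ge0,\quad-e<v\le Ve,$$
$$z\ge\tfrac{\hat\alpha}2e,\quad\hat\beta(3+4V)\le1,\quad\hat\beta V\le\tfrac2{15}.$$
*Then $\tilde R(x)=\langle ux\rangle/G(x)$ satisfies*
$$\max\{\tilde R(e),\tilde R(z)\}\le\max\{\tilde R(e+v),\tilde R(e-\hat\beta v)\}.$$
*The inequality is strict unless $v$ is a multiple of $e$.*

*Proof.* The point $e$ lies strictly between $e+v$ and $e-\hat\beta v$. The function $G$ is concave, and strictly so between non-proportional vectors. This proves the claim for $\tilde R(e)$.

Write $\bar x=\langle ux\rangle/\langle u\rangle$ and $\zeta=\min_iz_i$. If $\bar z\le\zeta$, then $\tilde R(z)\le\tilde R(e)$ and we are done. Otherwise put
$$\theta=\min\{1,\bar u\},\qquad Z=1-\hat\alpha\theta-\hat\beta\bar v\ge\bar z,\qquad r=\zeta/Z<1,\qquad a=\hat\alpha\theta/Z\le2r,$$
$$n=e-\frac u\theta,\qquad d=\frac{\hat\beta(\bar ve-v)}{1-\hat\beta\bar v},\qquad m=\frac{\hat\beta(1+\bar v)}{1-\hat\beta\bar v},\qquad w=\frac zZ-e .$$
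Then $w=d+a(n+d)$, $e+w\ge re$ and $\langle d(e-n)\rangle=0$. Since $\langle u\rangle\le1$ and $\bar z\le Z$,
$$\langle an(e-n)\rangle=\langle u\rangle(\bar z/Z-1)\ge\log(\bar z/Z). \tag{11}$$
Also $\log\tilde R(z)=\log\langle u\rangle+\log(\bar z/Z)-\langle\log(e+w)\rangle$.

**Case 1:** $\bar v\le V$. The assumptions give $m\le\frac13$, $0<m-d_i\le\frac13$ and $d_i\ge-\hat\beta V$. So Lemma 10 applies to every coordinate. Note that
$$e+d=\frac{e-\hat\beta v}{1-\hat\beta\bar v},\qquad e-\frac dm=\frac{e+v}{1+\bar v}.$$
Averaging the inequality of Lemma 10 and using (11), we get
$$\log\tilde R(z)\le(1-\pi)\log\tilde R(e-\hat\beta v)+\pi\log\tilde R(e+v).$$
This is strict if $d\ne0$.

**Case 2:** $\bar v>V$. Then $d>0$, so $w_i\ge y_i:=\max\{an_i,r-1\}$. The function $y-y^2/a$ increases for $y\le0$, and $L(y_i)\le y_i^2/(2r)\le y_i^2/a$. Hence
$$an_i(1-n_i)\le y_i-y_i^2/a\le\log(1+w_i).$$
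By (11), $\tilde R(z)\le\tilde R(e)$. ∎

## Appendix B

We use the following known properties of the AFS direction. They do not involve momentum.

**Lemma 12** ([2]; Theorems 1 and 4 and Corollary 6 of [5]). *For $x>0$, let $y=(AX^2A^T)^{-1}AX^2c$ and $s=c-A^Ty$. Then:*

1. *$AX^2s=0$ and $c^TX^2s=\|Xs\|^2$.*
2. *$y$ and $s$ are bounded uniformly in $x>0$.*
3. *There is a constant $M=M(A,c)$ with $\|X^2s\|\le M\,c^TX^2s$ for all $x>0$.*
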